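\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\M}{{\cal M}}
\newcommand{\F}{{\cal F}}
\newcommand{\X}{{\cal X}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\T}{{\cal T}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{On sequential testing of convex hypotheses\\ without a minimax theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees for the sequential test of Juditsky and Nemirovski. The main step is a simpler proof of the theorem on which the test rests: in a good observation scheme, the Hellinger-closest pair of two convex parameter sets yields a detector whose risk equals the affinity of the pair. The proof uses the Cauchy--Schwarz inequality, concavity along one segment, and Fatou's lemma. The sequential guarantee then takes one application of Markov's inequality. We also correct a constant in the worst-case bound on the sample size.
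\end{abstract}

\section{Introduction}

Let $\omega_1,\omega_2,\dots$ be independent observations with density $p_\mu$, where the unknown $\mu$ lies in one of the convex compact sets $X_1,\dots,X_J$. Each set has a color, and the color of $\mu$ is to be found with error probability at most $\epsilon$. A test with a fixed sample size must be prepared for the two closest parameters of different colors. A sequential test, in the sense of Wald \cite{Wald}, may stop much earlier when $\mu$ is far from the other colors.

Juditsky and Nemirovski \cite{JN14} built such a test by Convex Programming for {\em good observation schemes}, a class containing the Gaussian, Poisson and discrete models. Their result has two parts. Theorem~1 of \cite{JN14}, taken from their work with Goldenshluger \cite{GJN}, supplies a nearly optimal detector for two convex hypotheses. Proposition~2 of \cite{JN14}, complemented by Propositions~3 and~4, bounds the risk and the stopping time of a test assembled from such detectors. We prove both parts from the definitions, for the same detectors and the same test.

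Most of the work lies in the first part. The proofs known to us for a general good scheme (\cite{GJN}, \cite[Chapter~2]{JN20}) follow the method of \cite{JN09} and consider a game between a detector and a pair of parameters. One checks that the payoff is jointly continuous and convex-concave, factors out the constant detectors, and proves coercivity. The Sion--Kakutani theorem then provides a saddle point, whose detector component must finally be identified with half a log-likelihood ratio. Below, all of this is replaced by a comparison of the values of one concave function at three points of a segment (step $2^0$ in section~\ref{sec:pair}). We need no topology on the space of detectors, no convexity in the detector, no uniqueness of a minimizer, and no derivative.

The argument has two ancestors. For convex sets {\em of densities}, the setting of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}, the risk bound is the first-order optimality condition for the affinity; see \cite[section~2.3.2]{GJN}. Related arguments appear in \cite{VE} for R\'enyi projections and, with Fatou's lemma, in \cite[Proposition~2.4]{LRR} for log-optimal e-variables. They differentiate along mixtures, whereas a segment of Gaussian or Poisson parameters does not give a segment of densities. The other ancestor is the textbook proof of the minimax theorem for strictly convex payoffs \cite[Chapter~VI]{ET}, which moves the maximizer along a segment and follows the best response to it. Our observation is that here the best response is explicit and makes the two terms of the payoff equal. This lets us treat the hypotheses one at a time and pass to the limit pointwise.

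In the second part we keep the probabilistic idea of \cite{JN14} and shorten its execution. The intermediate result on multiple testing and the Perron--Frobenius argument both drop out. One auxiliary statement needs a correction: \cite[Proposition~3]{JN14} bounds a majorant of the sample size with the constant~5, and this can fail. We obtain the constant~6 for the majorant and~4 for the sample size itself, so the guarantee for the test becomes slightly stronger.

Section~\ref{sec:prelim} fixes the notation, and section~\ref{sec:pair} proves the main theorem. Section~\ref{sec:seq} treats the generic sequential test and section~\ref{sec:impl} its implementation. The three propositions of these last two sections are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Good observation schemes}

Let $\{p_\mu:\mu\in\M\}$ be positive probability densities with respect to a $\sigma$-finite Borel measure $P$ on a Polish space $\Omega$. For a real Borel function $f$ on $\Omega$ and $\mu,\nu\in\M$, put
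\[
F_f(\mu)=\ln\int e^{f}p_\mu\,dP,\qquad
\psi(\mu,\nu)=\ln\int\sqrt{p_\mu p_\nu}\,dP,\qquad
\phi_{\mu\nu}=\tfrac12\ln\frac{p_\mu}{p_\nu}.
\]
We assume throughout that
\begin{enumerate}
\item $\M\subset\mathbb{R}^m$ is convex and relatively open;
\item $p_\mu(\omega)$ is continuous in $\mu$ for each $\omega$;
\item $F_f$ is finite and concave on $\M$ whenever $f=\phi_{ab}$ with $a,b\in\M$.
\end{enumerate}
The last condition also covers $f=-\phi_{ab}=\phi_{ba}$.

Every good observation scheme in the sense of \cite{JN14} has these properties. There, concavity is required for all $f$ in a linear space $\F$ containing the log-likelihood ratios. The other requirements of that definition are not used here: finite dimension of $\F$, continuity in $\omega$, full support of $P$, and locally uniform summability.

\subsection{Detectors and their risks}

Given nonempty $X_1,X_2\subset\M$, let $H_\chi$ be the hypothesis that the parameter lies in $X_\chi$, $\chi=1,2$. The {\em risk of a test} for $H_1$ against $H_2$ is the supremum of its error probabilities. A {\em detector} is a real Borel function $f$ on $\Omega$, and its {\em risk} is
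\[
\max\Big[\sup_{\mu\in X_1}e^{F_{-f}(\mu)},\ \sup_{\nu\in X_2}e^{F_{f}(\nu)}\Big].
\]
The test $T_f$ accepts $H_1$ if $f(\omega)\ge0$ and $H_2$ otherwise. By Markov's inequality, the risk of $T_f$ does not exceed that of $f$.

\section{Pairwise hypothesis testing}\label{sec:pair}

\paragraph{Near-optimal tests.} The following statement contains \cite[Theorem~1]{JN14}.

\begin{theorem}\label{th:main}
Let $X_1,X_2\subset\M$ be nonempty, convex and compact. The function $\psi$ is concave and continuous on $\M\times\M$, and the maximum
\begin{equation}\label{opt}
\Opt=\max_{\mu\in X_1,\ \nu\in X_2}\psi(\mu,\nu)
\end{equation}
is attained. Let $(\mu_*,\nu_*)$ be any maximizer, and set $\phi=\phi_{\mu_*\nu_*}$ and $\epsilon_\star=e^{\Opt}$.

{\rm (i)} The risk of $\phi$ equals $\epsilon_\star$, and no detector has a smaller risk. In particular, the risk of $T_\phi$ is at most $\epsilon_\star$.

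{\rm (ii)} If some test decides between $H_1$ and $H_2$ with risk at most $\epsilon$, then $\epsilon_\star\le2\sqrt\epsilon$.
\end{theorem}

\noindent{\bf Proof. 1$^0$.} For all $\mu,\nu\in\M$ and every detector $f$,
\begin{align}
F_{-\phi_{\mu\nu}}(\mu)=F_{\phi_{\mu\nu}}(\nu)&=\psi(\mu,\nu),\label{id}\\
F_{-f}(\mu)+F_f(\nu)&\ge2\psi(\mu,\nu).\label{cs}
\end{align}
The first line is a substitution. The second is the Cauchy--Schwarz inequality for $\sqrt{e^{-f}p_\mu}$ and $\sqrt{e^{f}p_\nu}$. Thus $2\psi(\mu,\nu)$ is the minimum over $a,b\in\M$ of the concave functions $F_{-\phi_{ab}}(\mu)+F_{\phi_{ab}}(\nu)$, so $\psi$ is finite and concave. A finite concave function on a relatively open convex set in a Euclidean space is continuous \cite[Theorem~10.1]{Rock}. Hence the maximum in (\ref{opt}) is attained.

\medskip\noindent{\bf 2$^0$.} Fix $\mu\in X_1$. For $0<t<1$, let $\mu_t=(1-t)\mu_*+t\mu\in X_1$ and $\phi_t=\phi_{\mu_t\nu_*}$. By (\ref{id}) and then (\ref{cs}),
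\begin{align*}
F_{-\phi_t}(\mu_t)&=F_{\phi_t}(\nu_*)=\psi(\mu_t,\nu_*)\le\Opt,\\
F_{-\phi_t}(\mu_*)&\ge2\,\Opt-F_{\phi_t}(\nu_*)\ge\Opt.
\end{align*}
The concave function $F_{-\phi_t}$ is at least $\Opt$ at $\mu_*$ and at most $\Opt$ at $\mu_t$. It is therefore at most $\Opt$ at $\mu$:
\[
tF_{-\phi_t}(\mu)\le F_{-\phi_t}(\mu_t)-(1-t)F_{-\phi_t}(\mu_*)\le t\,\Opt .
\]
As $t\to0$ we have $\phi_t\to\phi$ pointwise, and Fatou's lemma gives $F_{-\phi}(\mu)\le\Opt$.

Exchanging $X_1$ and $X_2$ gives $F_\phi(\nu)\le\Opt$ for $\nu\in X_2$, so the risk of $\phi$ is at most $\epsilon_\star$. By (\ref{cs}) at $(\mu_*,\nu_*)$, every detector has risk at least $\epsilon_\star$. This proves (i).

\medskip\noindent{\bf 3$^0$.} Let a test with risk at most $\epsilon$ accept $H_1$ on the set $A$. Then $\int_Ap_{\nu_*}dP\le\epsilon$ and $\int_{\Omega\setminus A}p_{\mu_*}dP\le\epsilon$. By the Cauchy--Schwarz inequality, the integral of $\sqrt{p_{\mu_*}p_{\nu_*}}$ over each of $A$ and $\Omega\setminus A$ is at most $\sqrt\epsilon$. The two integrals sum to $\epsilon_\star$, which proves (ii). \qed

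\medskip
Steps $1^0$ and $3^0$ are standard; compare Proposition~3.1 and Lemma~3.2 of \cite{JN09}. The saddle point of \cite[Theorem~2.1]{GJN} now comes out as a consequence, since for $\mu\in X_1$, $\nu\in X_2$ and every $f$,
\[
F_{-\phi}(\mu)+F_\phi(\nu)\le2\,\Opt\le F_{-f}(\mu_*)+F_f(\nu_*).
\]

\paragraph{Repeated observations.} We also recover \cite[Corollary~1]{JN14}.

\begin{corollary}\label{cor}
For $k$ independent observations with a common parameter, $(\mu_*,\nu_*)$ still maximizes the affinity. The corresponding detector is $\sum_{t\le k}\phi(\omega_t)$, and its risk is $\epsilon_\star^k$. If some test based on $n$ observations has risk at most $\epsilon\in(0,1/4)$, then $\epsilon_\star^n\le2\sqrt\epsilon$, and hence
\[
\epsilon_\star^k\le\epsilon\qquad\mbox{for all}\quad k\ge\frac{2n}{1-2\ln2/\ln(1/\epsilon)}.
\]
\end{corollary}
Indeed, affinities and exponential moments multiply over independent observations, and step $3^0$ applies to the product densities. The condition on $k$ says that $(2\sqrt\epsilon)^{k/n}\le\epsilon$.

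\section{Sequential hypothesis testing}\label{sec:seq}

\subsection{Problem setting}

In this section $\X_1,\dots,\X_J$ are arbitrary nonempty families of Borel probability distributions on $\Omega$. Each family has one of $I\ge2$ colors, and families of different colors are disjoint. We observe an i.i.d.\ sequence with distribution $p\in\bigcup_j\X_j$ and want to find the color of $p$.

\subsection{Sequential test: construction}

We describe the test of \cite[section~3.2]{JN14}.

\paragraph{The setup.} There are $S$ stages. Stage $s$ has a tolerance $\delta_s\in(0,1)$ and a share $\epsilon_s>0$ of the risk, where $\sum_s\epsilon_s=\epsilon\in(0,1)$. At this stage each $\X_j$ is written as a finite union of nonempty {\em cells}, which inherit its color. The cells of stage $s$ are listed as $\Z_{1s},\dots,\Z_{L_ss}$. They come with detectors $\phi_{qq',s}=-\phi_{q'q,s}$ and numbers $\epsilon_{qq',s}=\epsilon_{q'q,s}\in(0,1]$ such that
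\begin{equation}\label{det}
\mathbf{E}_p\exp\{-\phi_{qq',s}(\omega)\}\le\epsilon_{qq',s}\qquad\mbox{for all }p\in\Z_{qs}.
\end{equation}

\paragraph{Isolated cells.} Write $q\perp_sq'$ if the two cells have different colors and $\epsilon_{qq',s}\le\delta_s$. This symmetric relation is the negation of $s$-closeness in \cite{JN14}. Call the cell $q$ {\em isolated} if $q\perp_sq'$ for every $q'$ of another color. As in \cite{JN14}, the cells of stage $S$ are required to be the families $\X_j$ themselves, and all of them are required to be isolated.

\paragraph{Sample sizes.} For a skew-symmetric $L_s\times L_s$ matrix $\alpha$, let
\[
R_{ks}(\alpha)=\max_q\sum_{q':\,q'\perp_sq}\epsilon_{qq',s}^k\,e^{\alpha_{qq'}}.
\]
Let $k(s)$ be the least positive integer $k$ with $\inf_\alpha R_{ks}(\alpha)<\epsilon_s$. It exists because
\begin{equation}\label{zero}
R_{ks}(0)<L_s\delta_s^k.
\end{equation}
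Fix any skew-symmetric $\alpha^s$ with $R_{k(s)s}(\alpha^s)\le\epsilon_s$, and define the scores
\[
V^s_{qq'}=\sum_{t=1}^{k(s)}\phi_{qq',s}(\omega_t)-\alpha^s_{qq'},\qquad\mbox{so that}\quad V^s_{qq'}=-V^s_{q'q}.
\]

\paragraph{The test $\T$.} Put $K=k(S)$. Stages with $k(s)>K$ are skipped. The others are run in order of nondecreasing $k(s)$, with stage $S$ last; we keep their original labels. Stage $s$ {\em accepts} the cell $q$ if $V^s_{qq'}>0$ for all $q'\perp_sq$. When a stage accepts at least one cell and all its accepted cells have the same color, $\T$ stops and outputs that color. If this never happens, $\T$ makes no decision.

\subsection{Sequential test: analysis}

Let $s[p]$ be the first stage, in the running order, at which $p$ belongs to an isolated cell. Such a stage exists, since $S$ is one. The main sequential guarantee, \cite[Proposition~2]{JN14}, reads as follows.

\begin{proposition}\label{pr:seq}
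For every $p\in\bigcup_j\X_j$, with $p$-probability at least $1-\epsilon$ the test $\T$ stops no later than at stage $s[p]$ and outputs the color of $p$.
\end{proposition}

\begin{remark}\rm
In \cite{JN14}, $\inf_\alpha R_{ks}(\alpha)$ is identified with the spectral norm $\|D\|$, where $D_{qq'}=\epsilon_{qq',s}^k$ if $q\perp_sq'$ and $D_{qq'}=0$ otherwise. Our proofs do not use this identity. It is useful in computations, and it follows from a Neumann series and Schur's test.

If $\lambda>\|D\|$, the positive vector $g=\sum_{n\ge0}(D/\lambda)^n\mathbf 1$ satisfies $Dg=\lambda(g-\mathbf 1)$. Thus $\alpha_{qq'}=\ln(g_{q'}/g_q)$ gives $R_{ks}(\alpha)<\lambda$. Conversely, for any skew-symmetric $\alpha$, the inequality $2|x_qx_{q'}|\le x_q^2e^{\alpha_{qq'}}+x_{q'}^2e^{\alpha_{q'q}}$ gives $|x^TDx|\le R_{ks}(\alpha)\,x^Tx$. As $D$ is symmetric, $\|D\|\le R_{ks}(\alpha)$.
\end{remark}

\section{Implementing the sequential test}\label{sec:impl}

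\subsection{Specifying the setup}

We return to a scheme as in section~\ref{sec:prelim} and identify sets of parameters with the families of distributions they define. Let $X_1,\dots,X_J\subset\M$ be nonempty convex compact sets, colored with at least two colors. Denote by $\overline{\cal J}_j$ the set of indices whose color differs from that of $j$. Assume that
\[
d=-\max\{\psi(\mu,\nu):\ \mu\in X_j,\ \nu\in X_{j'},\ j\le J,\ j'\in\overline{\cal J}_j\}>0.
\]
In the Gaussian, Poisson and discrete schemes this says that sets of different colors are disjoint. The setup of \cite[section~4.2]{JN14} consists of a schedule and a system of cuts.

\paragraph{The schedule.} Choose integers $\bar k(s)$ with
\begin{equation}\label{sched}
\bar k(1)=1,\qquad\bar k(s)<\bar k(s+1)\le2\bar k(s).
\end{equation}
Put $\vartheta=J^2/\epsilon$, and let $S$ be the least positive integer with $d\,\bar k(S)>\ln(S\vartheta)$. It exists since $\bar k(s)\ge s$. For $s\le S$, set
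\[
\epsilon_s=\epsilon/S,\qquad r(s)=\ln(S\vartheta)/\bar k(s),\qquad\delta_s=e^{-r(s)}.
\]

\paragraph{The cuts.} For each $s$, $j$ and $j'\in\overline{\cal J}_j$, choose any affine function $\ell_{jj's}$ such that
\begin{equation}\label{cut}
\mu\in X_j,\ \ \ell_{jj's}(\mu)\le0,\ \ \nu\in X_{j'}\quad\Longrightarrow\quad\psi(\mu,\nu)\le-r(s).
\end{equation}
At stage $S$ take $\ell_{jj'S}\equiv-1$, which is allowed because $r(S)<d$. The cells of $X_j$ at stage $s$ are the nonempty sets among the {\em core}
\[
G_{js}=\{\mu\in X_j:\ \ell_{jj's}(\mu)\le0\ \mbox{ for all }j'\in\overline{\cal J}_j\}
\]
and the sets $\{\mu\in X_j:\ell_{jj's}(\mu)\ge0\}$, $j'\in\overline{\cal J}_j$. They are convex and compact, they cover $X_j$, and $L_s\le J^2$. At stage $S$ the only cell of $X_j$ is $G_{jS}=X_j$.

For $q<q'$, let $\phi_{qq',s}=-\phi_{q'q,s}$ and $\epsilon_{qq',s}=\epsilon_{q'q,s}$ be the detector and the risk which Theorem~\ref{th:main} assigns to the cells $q,q'$. Put $\phi_{qq,s}=0$ and $\epsilon_{qq,s}=1$. Then (\ref{det}) holds.

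\subsection{Analysis}

\paragraph{Actual performance.} The stopping time is controlled by the cores.

\begin{proposition}\label{pr:actual}
Every nonempty core is isolated, and $k(s)\le\bar k(s)$ for all $s\le S$. If $\mu\in G_{js}$, then with $p_\mu$-probability at least $1-\epsilon$ the test $\T$ outputs the color of $\mu$ after at most $k(s)$ observations.
\end{proposition}

The first claim shows that stage $S$ meets the requirement of section~\ref{sec:seq}. It also gives \cite[Proposition~4]{JN14}: the stage $s[p_\mu]$ comes no later than the first stage at which $\mu$ lies in a core.

\paragraph{Worst-case performance.} Let $\epsilon<1/4$. Apply Corollary~\ref{cor} to a pair $X_j,X_{j'}$ at which $d$ is attained. It shows that the maximal sample size of any test which finds the color with risk at most $\epsilon$ is at least $\ln(1/(4\epsilon))/(2d)$. The test $\T$ never takes more than $K$ observations, and $K$ is within a logarithmic factor of this lower bound.

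\begin{proposition}\label{pr:worst}
Let $\epsilon\in(0,1/4)$, and let $\kappa\ge1$ satisfy $\ln(1/d)\le\Lambda:=\kappa\ln(J^2/\epsilon)$. Then
\[
K\le\max[1,\,4\Lambda/d],\qquad\bar k(S)\le\max[1,\,6\Lambda/d].
\]
\end{proposition}

\begin{remark}\rm
In \cite{JN14} the bound $K\le\max[1,5\Lambda/d]$ is derived from the same bound for $\bar k(S)$, stated there as Proposition~3. The bound for $K$ is true, by Proposition~\ref{pr:worst}. The bound for $\bar k(S)$ fails for some schedules obeying (\ref{sched}).

Take $J=2$, $\epsilon=1/5$, $d=1/20$ and $\kappa=1$. Let $\bar k(s)=s$ for $s\le160$, and let $\bar k$ double at every later step. The concave function $20\ln(20s)-s$ is positive at $s=1$ and at $s=160$, where it exceeds $1.4$. Also $320>20\ln3220$. Hence $S=161$ and $\bar k(S)=320$, while $5\Lambda/d=100\ln20<300$.
\end{remark}

\paragraph{A test which uses only the cores.} If one is free to change the test, the bound $\bar k(s)$ for $\mu\in G_{js}$ follows directly from Theorem~\ref{th:main}, without section~\ref{sec:seq}. Say that $j$ {\em wins} at stage $s$ if $G_{js}\ne\emptyset$ and, for every $j'\in\overline{\cal J}_j$, the detector of the pair $(G_{js},X_{j'})$ has a positive sum over the first $\bar k(s)$ observations. Go through $s=1,\dots,S$, stop at the first stage with a winner, and output the color of any winner.

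By (\ref{cut}) and Corollary~\ref{cor}, each comparison has risk at most $e^{-r(s)\bar k(s)}=1/(S\vartheta)$. Let $\mu\in G_{js}$. An index of a wrong color can win only by beating $X_j$, and there are at most $S(J-1)$ such comparisons. The index $j$ fails to win at stage $s$ only if one of its at most $J-1$ comparisons errs. So the correct color is output within $\bar k(s)$ observations, except with probability at most
\[
\frac{(S+1)(J-1)}{S\vartheta}\le\frac\epsilon2 .
\]

\appendix

\section{Proof of Proposition \ref{pr:seq}}

For each $s$ choose a cell $q_s$ containing $p$, taking an isolated one when $s=s[p]$. By independence and (\ref{det}), the random variable
\[
W=\sum_s\ \sum_{q:\,q\perp_sq_s}\exp\{-V^s_{q_sq}\}
\]
satisfies $\mathbf{E}_pW\le\sum_sR_{k(s)s}(\alpha^s)\le\epsilon$. So $W<1$ with probability at least $1-\epsilon$, and on this event all scores occurring in $W$ are positive.

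Every stage $s$ then accepts $q_s$, so $\T$ cannot stop with a wrong color. At stage $s=s[p]$, each cell $q$ of a wrong color has $q\perp_sq_s$ and $V^s_{qq_s}=-V^s_{q_sq}<0$, so it is not accepted. Hence $\T$ stops at this stage unless it has stopped earlier. \qed

\section{Proof of Proposition \ref{pr:actual}}

A cell whose color differs from that of $G_{js}$ lies in some $X_{j'}$ with $j'\in\overline{\cal J}_j$. By (\ref{cut}) and Theorem~\ref{th:main}(i), the risk for this cell and $G_{js}$ is at most $e^{-r(s)}=\delta_s$. Thus $G_{js}$ is isolated.

By (\ref{zero}), $R_{\bar k(s)s}(0)<J^2/(S\vartheta)=\epsilon_s$, so $k(s)\le\bar k(s)$.

Finally, let $\mu\in G_{js}$. If stage $s$ is skipped, then $k(s[p_\mu])\le K<k(s)$. Otherwise $s[p_\mu]$ comes no later than $s$, and again $k(s[p_\mu])\le k(s)$. Proposition~\ref{pr:seq} completes the proof. \qed

\section{Proof of Proposition \ref{pr:worst}}

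If $S=1$, then $K=\bar k(S)=1$. Let $S>1$ and put $x=\ln((S-1)\vartheta)$. Note that $\Lambda\ge\ln\vartheta>\ln16$.

\paragraph{1$^0$.} The minimality of $S$ gives $d=d\,\bar k(1)\le\ln\vartheta\le\Lambda$ and $S-1\le\bar k(S-1)\le x/d$. Therefore
\[
x\le\ln(x\vartheta/d)\le\ln x+2\Lambda .
\]
If $x\le8$, then $x\le3\Lambda$ because $3\ln16>8$. If $x>8$, then $\ln x\le x/3$, and the display again gives $x\le3\Lambda$. Hence $\bar k(S)\le2\bar k(S-1)\le2x/d\le6\Lambda/d$.

\paragraph{2$^0$.} Stage $S$ has $J$ cells, and the risk for two cells of different colors is at most $e^{-d}$. For $k=\lceil x/d\rceil$ we get
\[
R_{kS}(0)\le(J-1)e^{-x}=\frac{(J-1)\,\epsilon}{J^2(S-1)}\le\frac{\epsilon}{4(S-1)}<\frac\epsilon S .
\]
Thus $K\le x/d+1\le4\Lambda/d$, where the last step uses $x\le3\Lambda$ and $d\le\Lambda$. \qed

\end{document}
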